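# Tight Bounds for Learning Intervals with and without Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal mistake probability for initial intervals in the prediction model: with $m$ examples from an unknown distribution, it is exactly $\frac{1}{m+2}$. The previous lower bound, due to Helmbold and Long (2012), was $\left(\frac1{\sqrt e}-o(1)\right)\frac1m$. It follows that knowing the distribution is asymptotically worth a factor of exactly 2. We also show that $u$ additional unlabeled examples make the optimal mistake probability $\left(1+O(\frac1m)\right)\frac{m+u}{m+2u}\cdot\frac1m$, uniformly in $u$. Finally, on a domain of $N$ points the optimal supervised mistake probability is $\left(1-\Theta\left(\frac1m+\frac1{\log^*N}\right)\right)\frac1{m+1}$. Thus a leading constant of $1-\epsilon$ can be forced only on domains whose size is a tower of height $\Omega(1/\epsilon)$.

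**Keywords:** Prediction model, thresholds, minimax error, unlabeled data, Ramsey theory.

## 1. Introduction

A learner that must classify a point lying between its positive and negative examples has two kinds of information: the order of the points and their numerical values. This paper asks how much the values help in the worst case, and how much unlabeled points add.

We work with initial intervals in the prediction model of Haussler et al. (1994). An unknown threshold $\theta$ makes the reals $x\le\theta$ positive and the others negative. The learner sees $m$ labeled independent draws from an unknown distribution $D$, and predicts the label of one more draw. Write $\mathrm{opt}(m)$ for the smallest mistake probability that can be guaranteed for all $D$ and $\theta$. The best bounds of which we are aware are

$$\left(\frac1{\sqrt e}-o(1)\right)\frac1m\le \mathrm{opt}(m)\le(1+o(1))\frac1m. \tag{1}$$

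The lower bound is the main theorem of Helmbold and Long (2012), and the upper bound is due to Haussler et al. (1994). Helmbold and Long also showed that the optimal constant is $1/2$ for a learner that is given $D$.

We close the gap in (1) by showing that $\mathrm{opt}(m)=1/(m+2)$ for every $m$. Ignorance of $D$ therefore doubles the worst-case error asymptotically, whereas (1) only gives an increase of about 21%.

We then go further in three directions. First, we replace knowledge of $D$ by a finite unlabeled sample, and show that $\alpha m$ unlabeled examples give the optimal constant $(1+\alpha)/(1+2\alpha)$. Second, we find the rate at which the constant approaches 1 on a domain of $N$ points: the deficit has order $1/\log^*N$. Third, we show that the constant 1 can be forced for infinitely many $m$ by a single distribution and target.

For the lower bounds, we use Ramsey's theorem to find a large set on which a given algorithm essentially sees only the order of its inputs. With $D$ and $\theta$ uniform on this set, the error can be found by counting.

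The matching upper bound for finite domains takes more work, because the algorithm must profit from numerical values under *every* distribution. It searches for a cut of the sample whose selection reveals nothing about the twelve nearest points, beyond the side on which each lies. It then changes its prediction probabilities near the cut, in such a way that the expected benefit is a perfect square plus a positive term.

**Related work.** The closest work is that of Helmbold and Long (2012), who followed Ben-David et al. (2008) in treating a known distribution as an unlimited unlabeled sample. Section 4 uses a discrete version of their averaging over cyclic shifts. The upper bound in Theorem 1 is the randomized one-inclusion strategy of Haussler et al. (1994), specialized to a path, so the contribution there is the lower bound. Li et al. (2001) obtained the leading constant 1 for other, tree-structured, classes of VC-dimension one. Darnstädt et al. (2013) and Golovnev et al. (2019) proved benefits of knowing $D$ for other classes. Schuurmans (1997) and Antos and Lugosi (1998) studied lower bounds in which the distribution and target do not vary with $m$.

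Reducing to order-based algorithms through Ramsey's theorem is an established technique (Moran et al., 1985). It was applied to private learning of thresholds by Alon et al. (2019), and to online conformal prediction by Gui et al. (2026). Gravin et al. (2023) showed that such reductions can require tower-sized domains in online ordinal problems. In statistics, related facts include the finitely additive models with uniform predictive ranks of Lane and Sudderth (1978), and the minimaxity (Yu and Chow, 1991) and inadmissibility (Brown, 1988) of invariant estimators of a distribution function.

Our search for a cut borrows two ideas from private algorithms for the interior point problem. One is to shrink the domain logarithmically along a path in a binary tree (Kaplan et al., 2020). The other is to remove a geometrically distributed number of points in each round (Cohen et al., 2023). We need a different guarantee from theirs, and prove it directly.

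## 2. Further Preliminaries and Main Results

An algorithm $\mathcal A$ receives $m\ge1$ labeled points, $u\ge0$ unlabeled points and a test point. All $n=m+u+1$ points are drawn independently from $D$. The algorithm may randomize, and its predictions need not come from a threshold. Let $\mathrm{Err}_{m,u}(\mathcal A;D,\theta)$ be its mistake probability, and let

$$\mathrm{opt}(m,u)=\inf_{\mathcal A}\sup_{D,\theta}\mathrm{Err}_{m,u}(\mathcal A;D,\theta).$$

We omit $u$ when it is 0. Our first result replaces (1) by an equality.

**Theorem 1** *For every $m\ge1$, $\ \mathrm{opt}(m)=\dfrac1{m+2}$.*

The second result covers every amount of unlabeled data.

**Theorem 2** *For all $m\ge1$ and $u\ge0$,*

$$\frac{m+u+1}{(m+2)(m+2u+1)}\le\mathrm{opt}(m,u)\le\frac{m+u+1}{(m+1)(m+2u)}.$$

The ratio of the two bounds is at most $1+2/m$. For example, $u=m$ gives the constant $2/3$. The known-distribution constant $1/2$ is attained if and only if $u/m\to\infty$.

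Define $\mathrm{opt}^{[N]}(m)$ like $\mathrm{opt}(m)$, but with $D$ supported on $[N]=\{1,\dots,N\}$ and $\theta\in\{0,\dots,N\}$. Let $\tau_0=1$ and $\tau_{i+1}=2^{\tau_i}$, and let $\log^*x$ be the least $i$ with $\tau_i\ge x$.

**Theorem 3** *There are absolute constants $c_1,c_2>0$ such that, for all $m\ge1$ and $N\ge2$,*

$$c_1\left(\frac1m+\frac1{\log^*N}\right)\le1-(m+1)\,\mathrm{opt}^{[N]}(m)\le c_2\left(\frac1m+\frac1{\log^*N}\right).$$

The hard distribution of Helmbold and Long changes with $m$. Our last result uses just one.

**Theorem 4** *For every supervised algorithm $\mathcal A$ defined for all sample sizes, there are $D$ and $\theta$ such that $\limsup_{m\to\infty}m\,\mathrm{Err}_m(\mathcal A;D,\theta)\ge1$.*

The proofs use one external result. Let $R(k,h,c)$ be the least $N$ such that every coloring of the $k$-subsets of an $N$-set with $c$ colors admits an $h$-subset whose $k$-subsets all have the same color. For $h\ge k\ge2$ and $c\ge2$, this number is finite, and the tower bound of Erdős and Rado (1952) gives

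$$\log^*R(k,h,c)=O\big(k+\log^*(hc)\big), \tag{2}$$

with an absolute implied constant.

We write $U_H$ for the uniform distribution on a finite set $H$. Our algorithms break ties between equal points using independent uniform tags. After this, the ranks of the $n$ points form a uniformly random permutation, independent of the sorted list. If $K$ of the points are positive, they have ranks $1,\dots,K$.

## 3. Proof of Theorem 1

We prove the lower bound in a form general enough for all four theorems.

### 3.1. The rank experiment

Think of the input as $n$ *slots*: $m$ labeled slots, $u$ unlabeled slots and one test slot. For $q\in(0,1]$, the *rank experiment* is as follows.

1. Each slot is *active* independently with probability $q$.
2. The active slots and one extra *marker* are put in uniformly random order. Slots before the marker are positive, and slots after it are negative.
3. The *pattern* $\pi$ is the word that lists the active slots in order. A labeled slot is written as its label, an unlabeled slot as $\circ$, and the test slot as $?$. The marker is not written.

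Let $\Pi_k$ be the set of possible patterns that contain $?$ and have length at most $k$. For $\pi\in\Pi_k$, let $w_+(\pi)$ be the probability that the pattern is $\pi$ and the test slot is positive. Define $w_-(\pi)$ likewise, and put

$$\beta_k=\sum_{\pi\in\Pi_k}\min\{w_+(\pi),w_-(\pi)\}.$$

**Lemma 5** *For each $k\ge3$ there is an integer $N_k$, with $\log^*N_k=O(k)$, such that the following holds for all $m,u,q$ and every algorithm $\mathcal A$. Let $V$ be a finite set of at least $N_k$ reals, and let $Q$ be a distribution with $Q([\min V,\max V])=0$. Then there are $H\subseteq V$ and $\theta\in H$ such that*

$$\mathrm{Err}_{m,u}\big(\mathcal A;(1-q)Q+qU_H,\theta\big)\ge\left(1-\frac2k\right)\beta_k.$$

**Proof:** All thresholds in $V$ almost surely agree on a point drawn from $Q$. For $\pi\in\Pi_k$ and $X\subseteq V$ with $|X|=|\pi|$, generate an input as follows. Run the rank experiment conditioned on the pattern $\pi$. Fill the active slots, in order, with the elements of $X$ in increasing order, using the labels in $\pi$. Fill the other slots with independent draws from $Q$, labeled where required by any threshold in $V$. Let $f(X,\pi)$ be the probability that $\mathcal A$ predicts $+$ on this input.

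Partition $[0,1]$ into $k$ intervals of length $1/k$. For a $k$-subset $Y$ of $V$, let $Y_j$ be its $j$ smallest elements. Color $Y$ by recording, for every $\pi\in\Pi_k$, the interval that contains $f(Y_{|\pi|},\pi)$. There are at most $c=k^{4^{k+1}}$ colors. Set $N_k=R(k,k^3+k,c)$, so that $\log^*N_k=O(k)$ by (2).

Take a monochromatic subset of $V$ of size $k^3+k$, and delete its $k$ largest elements to obtain $H$. Any $X\subseteq H$ with $|X|\le k$ can be extended to a $k$-set using deleted elements. Hence there are numbers $p_\pi\in[0,1-1/k]$ such that

$$p_\pi\le f(X,\pi)\le p_\pi+1/k\qquad\text{whenever }X\subseteq H,\ |X|=|\pi|. \tag{3}$$

Now draw $\theta$ from $U_H$. Independently, draw the $n$ points from $(1-q)Q+qU_H$, and call a slot active if it uses the second component. Given any set of at most $k$ active slots, their values and $\theta$ are all distinct with probability at least

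$$1-\binom{k+1}2\Big/k^3\ge1-\frac1k.$$

Given also that they are distinct, their order is uniform, as in the rank experiment with $\theta$ as the marker.

Condition instead on distinctness, on the pattern $\pi$, on the set $X$ of active values and on $\theta$. Every assignment of slots to the letters of $\pi$ that respects their types is equally likely, so $\mathcal A$ predicts $+$ with probability $f(X,\pi)$. By (3), its error averaged over $\theta$ is at least

$$\left(1-\frac1k\right)\sum_{\pi\in\Pi_k}\left[w_+(\pi)\left(1-\frac1k-p_\pi\right)+w_-(\pi)\,p_\pi\right]\ge\left(1-\frac1k\right)^2\beta_k.$$

Some $\theta\in H$ gives at least the average error. ∎

**Lemma 6** *Let $u=0$, so that $n=m+1$.*

*(a) If $n\le k$ and $q=1$, then $\beta_k=1/(n+1)$.*

*(b) If $n\ge k$ and $q=k/(2n)$, then $\beta_k\ge(1-4/k)/n$.*

**Proof:** Let $Z\sim\mathrm{Bin}(n,q)$ be the number of active slots. A pattern of length $j$ permits both test labels exactly when it consists of $i-1$ pluses, then $?$, then $j-i$ minuses, for some $1\le i\le j$. For each such pattern,

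$$w_+(\pi)=w_-(\pi)=\frac{\Pr(Z=j)}{n(j+1)}.$$

Therefore $n\beta_k=\mathbb E\big[\frac Z{Z+1}\mathbf 1\{Z\le k\}\big]$, which gives (a). In case (b),

$$\mathbb E\frac1{Z+1}=\frac{1-(1-q)^{n+1}}{(n+1)q}\le\frac2k.$$

Also $Z$ has mean $k/2$ and variance at most $k/2$, so Chebyshev's inequality gives $\Pr(Z>k)\le2/k$. ∎

### 3.2. A family of predictors

Let $u=0$. Suppose that $p_0,\dots,p_{n+1}\in[0,1]$ are computed from the sorted list of all $n$ points and from private coins, without using the labels or the identity of the test point. The *predictor defined by $p$* says $+$ if a positive training point follows the test point, and says $-$ if a negative training point precedes it. Otherwise it says $+$ with probability $p_i$, where $i$ is the rank of the test point.

**Lemma 7** *The mistake probability of this predictor is at most $\frac1n\big(1-\mathbb E[p_K-p_{K+1}]\big)$.*

**Proof:** Given the sorted list and $p$, the test rank is uniform on $[n]$. A mistake is possible only at rank $K$, where it has probability $1-p_K$, or at rank $K+1$, where it has probability $p_{K+1}$. If $K\in\{0,n\}$, one of these nonnegative terms is absent. ∎

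### 3.3. Putting it together

Lemma 7 with $p_i=1-i/(n+1)$ gives $\mathrm{opt}(m)\le1/(n+1)$. Lemmas 5 and 6(a) give $\mathrm{opt}(m)\ge(1-2/k)/(n+1)$ for all large $k$. Letting $k\to\infty$ proves Theorem 1.

## 4. Proof of Theorem 2

Both bounds reduce to one calculation. A *composition* of $s$ into $h$ parts is a sequence of $h$ positive integers with sum $s$. For $h\ge2$, let $\mu(s,h)$ be the expected minimum of two specified parts of a uniformly random composition. By symmetry, it does not matter which two are specified.

**Lemma 8** *If $s=h+u$, then*

$$\frac{s-1}{h(s-1+u)}\le\frac{\mu(s,h)}s\le\frac{s}{h(s-1+u)}.$$

**Proof:** The probability that the first part exceeds $i$ is

$$t_i=\binom{s-1-i}{h-1}\Big/\binom{s-1}{h-1}$$

for $0\le i\le u$, and $t_i=0$ for $i>u$. Thus $\sum_it_i=s/h$. Subtracting $j$ from each of two parts shows that both exceed $j$ with probability $t_{2j}$. Hence $\mu=\mu(s,h)=\sum_{j\ge0}t_{2j}$.

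Put $\eta=u/(s-1)$. For $i\le u$ we have $t_{i+1}/t_i=(u-i)/(s-1-i)\le\eta$. So $\nu=\sum_{j\ge0}t_{2j+1}$ satisfies $\nu\le\eta\mu$ and $\mu\le1+\eta\nu$. Substituting $\nu=s/h-\mu$ gives

$$\frac sh\le(1+\eta)\mu\le1+\frac{\eta s}h.$$

Divide by $s(1+\eta)=s(s-1+u)/(s-1)$. The left side becomes the claimed lower bound. The right side becomes $\frac{h(s-1)/s+u}{h(s-1+u)}$, whose numerator is at most $s$. ∎

**The lower bound.** Consider the rank experiment with $q=1$ and $k\ge n$. Given the order of the slots, the marker is uniform over $n+1$ positions. The labeled slots and the test slot divide these positions into $m+2$ nonempty runs. The run lengths form a uniform composition of $n+1$, independently of which of the $m+1$ dividing slots is the test slot.

The pattern leaves the test label undetermined exactly when the marker lies in one of the two runs next to the test slot. All positions in these two runs give the same pattern, and the two runs give opposite test labels. Therefore

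$$\beta_k=\frac{\mu(n+1,m+2)}{n+1}.$$

Lemma 5 with $k\to\infty$, followed by Lemma 8, gives the lower bound of Theorem 2.

**The upper bound.** Let $\Lambda\subset[n]$ be the ranks of the labeled points, and let $r$ be the test rank. Call an integer $i$ positive if $i\le K$, and negative otherwise. The learner knows the label of every element of $\Lambda+n\mathbb Z$, because those below 1 are positive and those above $n$ are negative. It predicts the label of the element nearest to $r$, choosing the left one in a tie.

Let $d$ be the distance to that element. If it lies to the left, a mistake requires $K-r\in\{-d,\dots,-1\}$. If it lies to the right, a mistake requires $K-r\in\{0,\dots,d-1\}$.

Condition on $K$ and on the set $\Lambda-r$ modulo $n$. This determines $d$ and the side, and leaves $r$ uniform on $[n]$. The conditional mistake probability is therefore at most $d/n$.

The set $\Lambda-r$ modulo $n$ is a uniform $m$-subset of $[n-1]$. It defines a uniform composition of $n$ into $m+1$ parts, and $d$ is the minimum of the first and last parts. The error is thus at most $\mu(n,m+1)/n$, and Lemma 8 completes the proof.

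## 5. Proof of Theorem 3

In this section $n=m+1$ and $\sigma=1-n\,\mathrm{opt}^{[N]}(m)$.

### 5.1. The lower bound on the error

Choose an absolute constant $C$ with $\log^*(N_k+1)<Ck$ for all $k\ge3$, and let $k=\lfloor(\log^*N)/C\rfloor$. If $k<3$, then $\sigma\le1\le3C/\log^*N$.

Otherwise $N>N_k+1$, and Lemma 5 applies with $V=\{2,\dots,N\}$ and $Q$ concentrated at 1. If $n\le k$, Lemma 6(a) gives $\sigma\le\frac1{m+2}+\frac2k$. If $n>k$, Lemma 6(b) gives $\sigma\le\frac6k$. This proves the right-hand inequality of Theorem 3.

The rest of the section constructs an algorithm for the left-hand inequality.

### 5.2. Using a stable cut

A *cut rule* takes a list $y_1<\dots<y_L$. It either fails or returns a pair $(z,r)$, where $z$ belongs to a fixed finite set, $7\le r\le L-7$, and $y_r\le z<y_{r+1}$.

The rule is *stable* if, whenever it returns $(z,r)$ on $y$, it also returns $(z,r)$ on every increasing list $y'$ that satisfies

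$$y'_i=y_i\ \text{ for }i\notin\{r-5,\dots,r+6\},\qquad y'_r\le z<y'_{r+1}. \tag{4}$$

A randomized rule is stable if it is stable for every setting of its coins.

Define weights by

$$(\gamma_0,\dots,\gamma_6)=(16,-24,28,-22,12,-4,1),$$

with $\gamma_{-i}=\gamma_i$, and $\gamma_i=0$ for $|i|>6$. Their partial sums, from index $-6$ to index $6$, are

$$1,\,-3,\,9,\,-13,\,15,\,-9,\,7,\,-17,\,11,\,-11,\,1,\,-3,\,-2. \tag{5}$$

In particular, their total is negative. Nevertheless, with $s=1-t$,

$$\sum_{i=0}^6\gamma_i\binom6it^is^{6-i}=\big(4s^3-18s^2t+12st^2-t^3\big)^2\ge0, \tag{6}$$

since both sides have the coefficients $16,-144,420,-440,180,-24,1$. (Up to scaling, the cubic is the classical Christoffel–Darboux kernel of the Legendre polynomials at an endpoint.)

**Lemma 9** *Let $y_1<\dots<y_L$ be a sorted i.i.d. sample from a distribution with a density. Fix $\theta$, and let $\kappa=|\{i:y_i\le\theta\}|$. Run a stable cut rule, and set $W=\gamma_{\kappa-r}$ if it returns $(z,r)$ and $W=0$ if it fails. Then $\mathbb E W\ge0$.*

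**Proof:** Fix the coins and a pair $(z,r)$. Condition on $y_r\le z<y_{r+1}$ and on all $y_i$ with $i\notin\{r-5,\dots,r+6\}$. By stability, this determines whether the rule returns $(z,r)$. The remaining points are six independent draws from the distribution restricted to $(y_{r-6},z]$, and six from its restriction to $(z,y_{r+7})$, in sorted order.

If $y_{r-6}\le\theta\le z$, then $r-\kappa$ is binomial with six trials. If $z<\theta<y_{r+7}$, the same holds for $\kappa-r$. In both cases, (6) shows that $\gamma_{\kappa-r}$ has nonnegative conditional expectation. For all other $\theta$ we have $|\kappa-r|\ge7$, so $\gamma_{\kappa-r}=0$. Averaging, and summing over $(z,r)$, proves the lemma. ∎

### 5.3. Finding a stable cut

A *partition* will mean a partition of $\mathbb R$ into finitely many intervals, called *cells*, in which each dividing point belongs to the cell on its left.

**Lemma 10** *Fix a partition with $M\ge2$ cells, and integers $T\ge\log^*M$ and $L\ge800T$. There is a stable randomized cut rule that succeeds with probability at least $1/4$ on every list for which $y_7$ and $y_{L-6}$ lie in different cells.*

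**Proof:** The rule keeps a *state*, consisting of a partition and a *window* $y_a,\dots,y_b$. Initially these are the given partition and the whole list. Call a state *spread* if $y_{a+6}$ and $y_{b-6}$ lie in different cells.

For each partition, fix a binary tree of minimum depth whose leaves are the cells in order, and whose internal nodes have two children. Identify a node $v$ with the union of its leaves. Let $\lambda(v)$ and $\rho(v)$ be the numbers of window points to the left and to the right of $v$.

The *cuts of $v$* are its two endpoints (possibly infinite) and, if $v$ is internal, the point dividing its children. A cut of $v$ is *isolated* if it has at least 7 window points on each side, and at least 7 window points lie between it and each other cut of $v$.

**The rule.** Draw $J_1,\dots,J_T$ independently, with $\Pr(J_t=25g)=2^{-g}$ for $g=1,2,\dots$. Thus $\mathbb EJ_t=50$. Round $t$ uses $J=J_t$ and proceeds as follows.

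1. If the window has fewer than $4J$ points, fail. We call this an *overflow*.
2. Select the deepest node $v$ with $\lambda(v)+\rho(v)\le J$. If $v$ has an isolated cut, return the leftmost one, $z$, together with $r=|\{i:y_i\le z\}|$.
3. Otherwise, fail if $v$ is a leaf. If $v$ is internal, move to the new state described below.

The rule also fails if it has not returned after $T$ rounds.

The nodes eligible in step 2 each contain more than half of the window. They therefore form a path from the root, and $v$ is well defined. It contains at least $3J\ge75$ window points.

Suppose that step 3 is reached with $v$ internal. The middle cut is not isolated, so exactly one child contains at most 6 window points. We describe the case in which this is the left child; the other case is its mirror image. Let $v'$ be the right child. The right endpoint of $v$ is not isolated, and $v'$ is not eligible in step 2. Hence

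$$\rho(v')=\rho(v)\le6,\qquad 20\le J-5\le\lambda(v')\le\lambda(v)+6\le J+6. \tag{7}$$

Call $y_{b-6}$ the *pivot*. It lies in $v'$. The new partition consists of the leaf containing the pivot and the siblings of the nodes on the path from the root to that leaf. The new window is

$$y_{a+\lambda(v')},\dots,y_{b-7}.$$

It lies inside $v'$, excludes the pivot, and has lost at most $J+13\le2J$ points.

We record two conditions, each of which guarantees that step 2 returns a cut:

- (i) $\lambda(v)\ge7$ and $\rho(v)\ge7$;
- (ii) $v$ is a leaf and the state is spread.

Indeed, a leaf with no isolated cut has $\lambda(v),\rho(v)\le6$, so it contains both $y_{a+6}$ and $y_{b-6}$. An internal node with no isolated cut has $\min\{\lambda(v),\rho(v)\}\le6$, by (7) and its mirror image.

**Stability.** Fix the coins. Suppose that the rule returns $(z,r)$ on $y$, and let $y'$ satisfy (4). Because $z$ is isolated, the points $y_{r-6},\dots,y_{r+7}$ lie in the final window, and no other cut of the final selected node separates them. In each earlier round, they all lie in one child of the selected node, and none of them is the pivot.

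Consequently, $y_i$ and $y_i'$ lie on the same side of every cut of every selected node, for all $i$, and the pivots are unchanged. The selected node is characterized by being eligible while none of its children is. This property, and the decisions in steps 2 and 3, depend only on the sides of its cuts on which the window points lie. By induction on the rounds, the rule makes the same choices on $y'$ and returns $(z,r)$.

**Losing the spread property.** We claim the following. *If, from a spread state, $J=j$ leads to a state that is not spread, then every $J\ge j+25$ leads to a return or an overflow.*

By symmetry, assume that (7) holds for $J=j$. Since the new state is not spread, some new cell $F$ contains $y_{a+\lambda(v')+6}$ and $y_{b-13}$. This cell is a node of the current tree. It meets $v'$, which is a union of new cells, so $F\subseteq v'$. Measured in the current window,

$$20\le\lambda(v')\le\lambda(F)\le j+12,\qquad\rho(F)\le13.$$

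For $J\ge j+25$, unless there is an overflow, $F$ is eligible. The selected node is then $F$ or a descendant of $F$. If $F$ is a leaf of the current tree, (ii) applies. Otherwise $F$ is one of the siblings and excludes the pivot, so $\rho(F)\ge7$ and (i) applies. This proves the claim.

In particular, at most one value $J=25g$ leads from a given spread state to a state that is not spread. Since $\Pr(J=25g)=\Pr(J>25g)$, a round that starts in a spread state satisfies

$$\Pr(\text{move to a state that is not spread})\le\Pr(\text{return or overflow}). \tag{8}$$

**The number of rounds.** Let $d_t$ be the depth of the tree in round $t$. Since $M\le\tau_T$, we have $d_1\le\tau_{T-1}$. The partition produced in round $t$ has at most $d_t+1$ cells, so $d_{t+1}\le\lceil\log_2(d_t+1)\rceil$. Induction gives $d_t\le\tau_{T-t}+1$, and hence $d_T\le2$.

If round $T$ moves to a new state, then (7) or its mirror image shows that $v$ is not the root. Thus $v'$ is a leaf. It is then a new cell containing the whole new window, so the new state is not spread.

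**The probability of success.** Start from a spread state, and follow the rule until it first returns, overflows, or moves to a state that is not spread. By (ii) and the preceding paragraph, one of these happens within $T$ rounds. Summing (8) over the rounds shows that the first such event is a return or an overflow with probability at least $1/2$.

An overflow in round $t$ implies $L-2\sum_{s<t}J_s<4J_t$, and hence $L<4\sum_{s\le T}J_s$. By Markov's inequality, this has probability at most $200T/L\le1/4$. The rule therefore returns with probability at least $1/4$. ∎

### 5.4. Putting it together

Let $T=\log^*(4N)\le\log^*N+2$ and $B=800T+1$. Theorem 1 gives $\sigma\ge1/(m+2)$, so it suffices to prove

$$\sigma\ge\frac1{272B}. \tag{9}$$

If $n+1<B$, this also follows from Theorem 1. Assume that $n+1\ge B$.

The algorithm subtracts an independent uniform element of $(0,1)$ from each of the $n$ points. Labels are preserved, because $\theta$ is an integer. The new distribution has a density that is constant on each $(j-1,j)$. Let $x_1<\dots<x_n$ be the sorted points, and put $x_0=0$ and $x_{n+1}=N+1$.

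Fix indices $0=i_0<i_1<\dots<i_h=n+1$ whose consecutive differences lie in $[B,2B]$. Call $x_{i_0},\dots,x_{i_h}$ the *separators*. Between consecutive separators $x_i$ and $x_{i+L+1}$ is a *block* of $L\ge800T$ points, which the algorithm treats as follows.

For each $j\in[N]$ such that $(x_i,x_{i+L+1})\cap(j-1,j)$ is nonempty, divide this interval into four parts of equal length. Extending the two outermost parts to infinity gives a partition with between 4 and $4N$ cells. Run the rule of Lemma 10 on the block with this partition. For $0\le\ell\le L$, set

$$s_{i+\ell}=\begin{cases}\dfrac1{34}\left(\gamma_{\ell-r}+\dfrac2{L+1}\right)&\text{if the rule returns }(z,r),\\[2mm]0&\text{if it fails.}\end{cases}$$

By (5), these numbers sum to zero, and their partial sums lie in $[-\frac12,\frac12]$. Together, the blocks define $s_0,\dots,s_n$. Setting $p_0=\frac12$ and $p_{j+1}=p_j-s_j$ therefore gives numbers in $[0,1]$. The algorithm uses the predictor defined by $p$. By Lemma 7, it remains to show that $\mathbb Es_K\ge1/(272B)$ for all $D$ and $\theta$.

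Condition on the separators, and consider the block with $x_i\le\theta<x_{i+L+1}$. Its partition is now fixed, and its points form a sorted i.i.d. sample from the distribution restricted to $(x_i,x_{i+L+1})$. Moreover, $K=i+\kappa$, where $\kappa$ counts the positive points of the block.

Each cell has conditional mass at most $1/4$, so the expected number of pairs of block points sharing a cell is at most $\frac14\binom L2$. If the 7th and $(L-6)$th points share a cell, there are at least $\binom{L-12}2\ge\frac12\binom L2$ such pairs. By Markov's inequality, this has probability at most $1/2$. Lemma 10 then shows that the rule succeeds with probability at least $1/8$.

Finally, Lemma 9 gives

$$\mathbb E[s_K\mid\text{separators}]\ge\frac1{34}\left(0+\frac18\cdot\frac2{L+1}\right)\ge\frac1{272B}.$$

This proves (9), and with it Theorem 3.

## 6. Proof of Theorem 4

We nest the hard distributions of Lemma 5. Start with $D_0$ concentrated at 0, $I_1=(0,1)$ and $n_0=1$. At stage $t\ge1$ we have a finitely supported distribution $D_{t-1}$ and an open interval $I_t$ that misses its support.

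Put $k_t=t+6$. Choose $n_t>\max\{n_{t-1},k_t\}$ so large that

$$q_t=\frac{k_t}{2n_t}\le\frac{2^{-t}}{n_{t-1}}.$$

Apply Lemmas 5 and 6(b) with $Q=D_{t-1}$ and a set $V\subset I_t$ of size $N_{k_t}$. They give $D_t=(1-q_t)D_{t-1}+q_tU_{H_t}$ and $\theta_t\in I_t$ such that

$$n_t\,\mathrm{Err}_{n_t-1}(\mathcal A;D_t,\theta_t)\ge1-6/k_t.$$

Choose a nonempty open interval $I_{t+1}$ to the right of $\theta_t$, with closure inside $I_t$, such that $(\theta_t,\sup I_{t+1}]$ misses the support of $D_t$. This completes stage $t$.

The nested closures of the $I_t$ have a common point $\theta$. For every $t$, it labels the support of $D_t$ as $\theta_t$ does. Since $\sum_tq_t<\infty$, the $D_t$ converge in total variation to a distribution $D$. As measures,

$$D\ge\prod_{s>t}(1-q_s)\,D_t\ge\left(1-\frac{2^{-t}}{n_t}\right)D_t.$$

The product measures thus satisfy $D^{n_t}\ge(1-2^{-t})D_t^{n_t}$, and so

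$$n_t\,\mathrm{Err}_{n_t-1}(\mathcal A;D,\theta)\ge(1-2^{-t})(1-6/k_t).$$

The right side tends to 1 and $n_t\to\infty$, which proves Theorem 4.

## 7. Conclusion

On the real line, a learner of initial intervals gains nothing in the worst case from the numerical values of its examples, and its optimal error is $1/(m+2)$. Unlabeled examples refine the order information and reduce the error by an asymptotic factor of $(m+2u)/(m+u)$, which rises from 1 to 2. On a domain of $N$ points the values do help, by a relative amount of order $1/\log^*N$ when $m$ is large. We have not optimized the constants in Theorem 3, and the sharp coefficient of $1/\log^*N$ remains open.

## References

N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.

A. Antos and G. Lugosi. Strong minimax lower bounds for learning. *Machine Learning*, 30, 1998.

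S. Ben-David, T. Lu, and D. Pál. Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning. *COLT*, 2008.

L. D. Brown. Admissibility in discrete and continuous invariant nonparametric estimation problems and in their multinomial analogs. *Annals of Statistics*, 16, 1988.

E. Cohen, X. Lyu, J. Nelson, T. Sarlós, and U. Stemmer. Õptimal differentially private learning of thresholds and quasi-concave optimization. *STOC*, 2023.

M. Darnstädt, H. U. Simon, and B. Szörényi. Unlabeled data does provably help. *STACS*, 2013.

P. Erdős and R. Rado. Combinatorial theorems on classifications of subsets of a given set. *Proceedings of the London Mathematical Society* (3), 2:417–439, 1952.

A. Golovnev, D. Pál, and B. Szörényi. The information-theoretic value of unlabeled data in semi-supervised learning. *ICML*, 2019.

N. Gravin, E. Sun, and Z. G. Tang. Online ordinal problems: Optimality of comparison-based algorithms and their cardinal complexity. *FOCS*, 2023.

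Y. Gui, R. F. Barber, and C. Ma. The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542, 2026.

D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115(2), 1994.

D. P. Helmbold and P. M. Long. New bounds for learning intervals with implications for semi-supervised learning. *COLT*, PMLR 23:30.1–30.15, 2012.

H. Kaplan, K. Ligett, Y. Mansour, M. Naor, and U. Stemmer. Privately learning thresholds: Closing the exponential gap. *COLT*, 2020.

D. A. Lane and W. D. Sudderth. Diffuse models for sampling and predictive inference. *Annals of Statistics*, 6(6):1318–1336, 1978.

Y. Li, P. M. Long, and A. Srinivasan. The one-inclusion graph algorithm is near-optimal for the prediction model of learning. *IEEE Transactions on Information Theory*, 47(3):1257–1261, 2001.

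S. Moran, M. Snir, and U. Manber. Applications of Ramsey's theorem to decision tree complexity. *JACM*, 32(4), 1985.

D. Schuurmans. Characterizing rational versus exponential learning curves. *Journal of Computer and System Sciences*, 55(1), 1997.

Q. Yu and M. Chow. Minimaxity of the empirical distribution function in invariant estimation. *Annals of Statistics*, 19, 1991.
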